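# Estimating the Size of the Sparsest Navigable Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Navigable graphs underlie the leading methods for nearest neighbor search, and their size governs the memory and per-step cost of an index. Recent algorithms build a navigable graph within $O(\log n)$ of the sparsest one in $\tilde O(n^2)$ time, and quadratic time is necessary. We ask whether one can learn *how many* edges a dataset needs without paying to find them.

We show that $\tilde O(n^{3/2})$ distance evaluations determine the optimal number of edges within a factor of $2+\varepsilon$, for any distance function in general position. The constant $2$ is sharp: a factor of $2-\varepsilon$ requires $\Omega(n^2/\log n)$ evaluations. The exponent is also sharp: every factor $n^{o(1)}$ requires $n^{3/2-o(1)}$ evaluations. Both lower bounds are unconditional and hold for Euclidean distances. The $(2+\varepsilon)$-estimator solves set cover instances exactly, so it is efficient only in its distance evaluations. We also give an $O(\log n)$-estimator whose total running time is $\tilde O(n^{3/2})$.

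## 1 Introduction

Many nearest neighbor search systems, including HNSW [14] and DiskANN [15], store a directed graph on a dataset $P$ of $n$ points. They answer a query by walking along edges that lead closer to it. The graph needs enough edges to keep the walk from getting stuck, but each edge costs memory and search time. How many edges are needed depends heavily on the dataset.

### 1.1 Navigable Search Graphs

The standard requirement is that the walk never gets stuck when the query is a data point.

**Definition 1 (Navigable Graph).** A directed graph on $P$ is *navigable* for a distance function $d$ if, for all distinct $p,t\in P$, some out-neighbor $u$ of $p$ satisfies $d(u,t)<d(p,t)$.

Let $\mathsf{OPT}^*$ be the minimum number of edges in a navigable graph. Like Conway et al. [4], we assume general position (see Section 3). Sharpening a bound of Diwan et al. [9], they showed that $\mathsf{OPT}^*\le 2n^{3/2}$. Waizer and Danieli [17] showed that this is tight up to a constant. On other datasets $\mathsf{OPT}^*$ is linear in $n$.

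### 1.2 Estimation Without Construction

Conway et al. construct a navigable graph with $O(\log n)\cdot\mathsf{OPT}^*$ edges in $\tilde O(n^2)$ time. Chen and Zhang [3] extend this to $\alpha$-shortcut reachable graphs. The running time cannot be improved substantially, because every navigable graph contains an edge joining the closest pair. Conway et al. prove a nearly quadratic lower bound under SETH. Khanna, Padaki, and Waingarten [11] prove that an $o(n)$-approximation needs $\Omega(n^2)$ distance evaluations.

These bounds rest on the difficulty of locating a few particular edges. They do not apply to a user who only wants to know whether a dataset admits a small index. This suggests the following question.

> *How many distances must be evaluated to estimate the size of the sparsest navigable graph?*

We are not aware of earlier work on this question. The best available method was to build a graph and count its edges.

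### 1.3 Our Results

A *$\beta$-estimate* is a number in $[\mathsf{OPT}^*,\beta\cdot\mathsf{OPT}^*]$. From now on, a *query* is one evaluation of $d$, which takes constant time. We first show that the accuracy of the construction algorithms is available in subquadratic time.

**Theorem 1.** *A randomized algorithm computes an $O(\log n)$-estimate with high probability in $\tilde O(n^{3/2})$ time.*

A factor of $o(\log n)$ is NP-hard (Section 5.4). If we count only queries, much better accuracy is possible at the same cost.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, a randomized algorithm computes a $(2+\varepsilon)$-estimate with high probability using $\tilde O(n^{3/2}/\varepsilon^4)$ queries.*

Neither the constant $2$ nor the exponent $3/2$ can be lowered. The next two theorems apply to adaptive randomized algorithms with unlimited computation and success probability $2/3$. They hold for Euclidean point sets in general position, accessed through distance queries.

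**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, computing a $(2-\varepsilon)$-estimate requires $\Omega(n^2/\log n)$ queries.*

**Theorem 4.** *For $1\le\beta\le n^{1/1000}$, distinguishing $\mathsf{OPT}^*\le4n$ from $\mathsf{OPT}^*\ge5\beta n$ requires*
$$n^{3/2}\big/\,2^{O\left(\sqrt{\log n\cdot\log(\beta\log n)}\right)}$$
*queries. In particular, so does computing a $\beta$-estimate.*

Thus the query complexity is $\tilde\Theta(n^2)$ for every constant factor below $2$. It drops to $n^{3/2\pm o(1)}$ for every constant factor above $2$, and stays there for all larger factors up to $n^{o(1)}$.

**Related Work.** Estimation can be easier than construction for other metric problems, such as minimum spanning tree [5]; see [13] for recent bounds on Steiner tree. Avi and Musco [1] avoid quadratic time in a different way, by relaxing navigability. Indyk et al. [10] study general set cover in a query model.

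Our algorithms use the clique argument of [4], element sampling for set cover [7, 10], and a stopping rule in the style of [6]. They also use the center selection of Thorup and Zwick [16], which Chen and Zhang [3] brought to navigable graphs. Among the ingredients of our lower bounds, complementary pairs of sets go back to Lund and Yannakakis [12], and planting a cover by changing a few incidences appears in [10]. Graphs of low-degree polynomials appear in the streaming lower bounds of Chakrabarti and Wirth [2].

## 2 Technical Overview

### 2.1 The Optimum as a Sum of Set Covers

Choosing the out-neighbors of a point $p$ is a set cover problem [4, 11]. If its optimum is $\mathsf{OPT}_p$, then $\mathsf{OPT}^*=\sum_p\mathsf{OPT}_p$. Sampling terms of this sum faces two obstacles. A term can be as large as $n-1$, so rare points might dominate. Also, approximating a term takes about $n\cdot\mathsf{OPT}_p$ queries, so one point might cost quadratic time.

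### 2.2 Algorithmic Techniques

**Discarding Points.** The clique argument shows that *any* $o(\sqrt n)$ points need at most $(1+o(1))n$ out-edges in total. We can therefore ignore degrees far above $\sqrt n$. If the average degree is $\mu$, about $\sqrt n/\mu$ samples now suffice, at an average cost of about $n\mu$ each. This gives Theorem 1.

**Two Rounds of Covering.** A small number of pivot edges leaves $\tilde O(n/\mathsf{OPT}_p)$ targets uncovered at $p$. An optimal cover of $\sqrt n$ sampled targets leaves only $\tilde O(\sqrt n)$, and we can afford to cover those optimally too. This loses a factor of $2$.

**Forced Edges.** The factor of $2$ and the $n$ discarded edges would together give a factor of $3$. However, every point must receive an edge from its nearest neighbor. These edges number exactly $n$, and we lose nothing on them. The slack pays for the discarded points.

### 2.3 Lower Bound Techniques

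For Theorem 3, we use many pairs of sets that each cover all but a few elements. The optimum doubles unless some pair covers everything. For Theorem 4, we hide a set cover instance with about $\sqrt n$ elements among $\Theta(n)$ points. In both cases many points must face the same instance without being able to route through each other. We arrange this by random tie-breaking in the first case and by lines over a finite field in the second.

## 3 Preliminaries

**Distance Functions.** We require only that $d$ is symmetric, that $d(p,p)=0$, and that $d(p,t)>0$ for $p\ne t$. *General position* means that, for each $t$, the values $d(p,t)$ are distinct.

**Set Cover Notation.** For a fixed source $p$, a point $u$ *covers* a target $t\ne p$ if $d(u,t)<d(p,t)$. A *navigable neighborhood* of $p$ is a set of points covering every $t\ne p$. Its minimum size is $\mathsf{OPT}_p\ge1$. To *read* $t$ is to query all distances to $t$, which reveals the points that cover it.

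**Other Notation.** We write $\log$ for $\log_2$ and assume that $n$ is large. "With high probability" means with failure probability at most $n^{-c}$ for any desired constant $c$, and $C$ denotes a sufficiently large constant. We use the following Chernoff bound. If $S$ is a sum of independent variables in $[0,W]$, $\mathbb ES\le M$, and $0<\delta\le1$, then
$$\Pr\big[|S-\mathbb ES|\ge\delta M\big]\le2e^{-\delta^2M/(3W)}.\tag{1}$$

### 3.1 Forced Edges and Cliques

Let $F_p$ be the set of points $t\neq p$ whose nearest neighbor in $P\setminus\{t\}$ is $p$. For source $p$, such a target is covered only by itself. Hence every navigable neighborhood of $p$ contains $F_p$. The sets $F_p$ partition $P$, so with $\mathrm{res}_p=\mathsf{OPT}_p-|F_p|$ we have
$$\mathsf{OPT}^*=n+\sum_p\mathrm{res}_p.\tag{2}$$

The following claim restates the clique argument of [4].

**Claim 3.1.** *Every $K\subseteq P$ satisfies $\sum_{p\in K}\mathsf{OPT}_p\le|K|^2+n$.*

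*Proof.* Join each point of $K$ to the rest of $K$. For each $t\notin K$, add an edge to $t$ from its nearest point in $K$. That point covers $t$ for all other sources in $K$. So every point of $K$ has a navigable neighborhood. ∎

Fix $\gamma\in(0,1/2]$, and let $H$ be the power of two in $[2\sqrt n/\gamma,\,4\sqrt n/\gamma)$. Call $p$ a *hub* if $\mathsf{OPT}_p>H$.

**Corollary 3.2.** *There are fewer than $\gamma\sqrt n$ hubs, and their optimal degrees sum to at most $2n$.*

*Proof.* Let $k=\lceil\gamma\sqrt n\rceil$, so that $\gamma\sqrt n\le k\le\sqrt n/\gamma$. Any $k$ hubs would have total optimal degree greater than $2k\sqrt n/\gamma\ge k^2+n$, contradicting Claim 3.1. The second statement follows by applying that claim to the set of hubs. ∎

### 3.2 Pre-processing via Pivots

For $R\subseteq P$, let $V_R(p)=\{t: d(p,t)<d(r,t)\text{ for all }r\in R\}$. If $p\notin R$, this set contains every target that $R$ fails to cover for $p$. Put $J=\lceil C\log n\rceil$. The next lemma runs the procedure of [16, 3] with sampled counts in place of exact ones.

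**Lemma 3.3.** *For an integer $s\ge1$, we can use $O(ns\log^2n)$ queries to find a set $R_s$ of at most $2sJ$ points such that, with high probability, $|V_{R_s}(p)|\le2n/s$ for all $p$.*

*Proof.* Start with $R=\emptyset$ and $A=P$. Repeat the following round $J$ times, stopping early if $A=\emptyset$.

1. Add $2s$ independent uniform points of $A$ to $R$.
2. Draw and read $z=\lceil Cs\log n\rceil$ fresh uniform points of $P$.
3. Remove from $A$ every $p$ for which at most $z/s$ of these draws lie in $V_R(p)$.

For a fixed $t$, the expected number of points of $A$ that are closer to $t$ than all $2s$ new pivots is
$$\sum_{i=1}^{|A|}(1-i/|A|)^{2s}\le|A|/(2s).$$
So the counts in step 3 have expected sum at most $z|A|/(2s)$, and at most $|A|/2$ points survive in expectation. Hence $A$ ends up empty with probability at least $1-n2^{-J}$.

By (1), a point with $|V_R(p)|>2n/s$ is removed in a given round with probability at most $2e^{-z/(6s)}$. Since $V_R(p)$ only shrinks as $R$ grows, a union bound finishes the proof. ∎

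## 4 Subquadratic Estimation Algorithms

### 4.1 Coarse Cover Subroutine

We first need an approximation for a single source. Bounds of this kind appear in [4, 11]. We include a short proof, using sampled greedy as in [3]. Let $\kappa=4\lceil\log n\rceil$ and $W=\kappa H$.

> **Algorithm 1: CoarseCover$(p)$**
>
> 1. For $k=1,2,4,\dots,H$:
>    - Set $U\gets P\setminus\{p\}$ and $N\gets\emptyset$.
>    - Repeat $\lceil\log n\rceil$ times, or until $U=\emptyset$: draw a multiset $Y$ of $\lceil Ck\log n\rceil$ uniform targets from $U$ and read them. Run up to $2k$ steps of greedy set cover on $Y$. Add the chosen points to $N$, and delete from $U$ all targets that they cover.
>    - If $U=\emptyset$, return $N$.
> 2. Return Fail.

Let $w_p=|N|$ if a set $N$ is returned, and let $w_p=W$ otherwise. A returned set is always a navigable neighborhood.

**Lemma 4.1.** *With high probability, CoarseCover$(p)$ fails only if $p$ is a hub, takes $O(nw_p\log^2n)$ time, and satisfies*
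$$\min(\mathsf{OPT}_p,H)\le w_p\le\kappa\cdot\min(\mathsf{OPT}_p,H).$$

*Proof.* Suppose $k\ge\mathsf{OPT}_p$. Each greedy step covers at least a $1/k$ fraction of what remains of $Y$. So the chosen points cover at least a $1-e^{-2}>3/4$ fraction of $Y$.

By Hoeffding's inequality, a fixed set covering less than half of $U$ covers $3/4$ of $Y$ with probability at most $e^{-|Y|/8}$. There are at most $n^{2k}$ sets of at most $2k$ points other than $p$. So, with high probability, each repetition at least halves $U$, and $U$ ends up empty.

The algorithm therefore succeeds on non-hubs, and its last value of $k$ is at most $2\min(\mathsf{OPT}_p,H)$. Since $|N|\le2k\lceil\log n\rceil$, the bounds on $w_p$ follow. A repetition takes $O(nk\log n)$ time, because greedy runs in time linear in the $n\times|Y|$ incidence table. Summing over repetitions and over $k$ gives the running time. ∎

We cache the output for each point. In the analysis we may therefore treat all the $w_p$ as drawn in advance, and condition on Lemma 4.1 holding for every $p$.

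### 4.2 A Logarithmic Estimate in $\tilde O(n^{3/2})$ Time

Let $\mu=\frac1n\sum_pw_p$, which lies in $[1,W]$. By Lemma 4.1 and Corollary 3.2,
$$n\mu/\kappa\le\mathsf{OPT}^*\le n\mu+2n\le3n\mu.\tag{3}$$

**Lemma 4.2.** *In $O(nW\log^3n)$ time, we can compute $\hat\mu$ such that $\mu/3\le\hat\mu\le2\mu$ with high probability.*

*Proof.* Let $B=CW\log n$. Draw independent uniform points and compute their values $w_p$ until the sum reaches $B$. If this takes $\tau$ draws, return $\hat\mu=B/\tau$. The final sum is at most $B+W$, which gives the running time.

By (1), with high probability the first $\lfloor B/(2\mu)\rfloor$ values sum to less than $B$, and the first $\lceil2B/\mu\rceil$ sum to at least $B$. Thus $B/(2\mu)<\tau\le3B/\mu$. ∎

*Proof of Theorem 1.* Take $\gamma=1/2$, so that $W=O(\sqrt n\log n)$. By (3) and Lemma 4.2, the number $9n\hat\mu$ lies in $[\mathsf{OPT}^*,18\kappa\,\mathsf{OPT}^*]$. ∎

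### 4.3 Refinement Subroutine

Now take $\gamma=\varepsilon/50$. Compute $R_s$ for each power of two $s\geq 1$ with $2sJ\le\gamma^2H$, and condition on the guarantee of Lemma 3.3. Together these sets contain at most $2\gamma^2H\le8\gamma\sqrt n$ points.

Let $X$ consist of these pivots and the points on which CoarseCover fails. By Corollary 3.2, $|X|\le9\gamma\sqrt n$. Set $\lambda_p=0$ for $p\in X$. For $p\notin X$, let $\lambda_p$ be the output of the following procedure.

> **Algorithm 2: Refine$(p)$**
>
> 1. Read each point of the neighborhood returned by CoarseCover$(p)$. This identifies $F_p$, which that neighborhood contains.
> 2. Let $s\geq 1$ be the largest power of two with $2sJ\le\gamma^2w_p/\kappa$, and set $R\gets R_s$. If there is none, set $R\gets\emptyset$.
> 3. Compute the set $U$ of targets not covered by $F_p\cup R$. If $U=\emptyset$, return $0$.
> 4. Draw and read $\lceil\sqrt n\rceil$ independent uniform targets from $U$. Find a minimum set $N_1$ covering them.
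> 5. Compute the set $U'\subseteq U$ not covered by $N_1$. Read all of $U'$, and find a minimum set $N_2$ covering it.
> 6. Return $\max(|N_1|,|N_2|)$.

**Lemma 4.3.** *For $p\notin X$,*
$$\lambda_p\le\mathrm{res}_p\le2\lambda_p+\gamma^2\mathsf{OPT}_p.$$
*With high probability, Refine$(p)$ makes $\tilde O(n^{3/2}/\gamma^2)$ queries.*

*Proof.* An optimal neighborhood contains $F_p$, so its other $\mathrm{res}_p$ points cover $U$. Hence $|N_1|,|N_2|\le\mathrm{res}_p$. Conversely, $F_p\cup R\cup N_1\cup N_2$ is a navigable neighborhood, where $N_1=N_2=\emptyset$ if $U=\emptyset$. Since $|R|\le\gamma^2w_p/\kappa\le\gamma^2\mathsf{OPT}_p$, both inequalities follow.

Apart from reading $U'$, the procedure makes $O(n(w_p+\sqrt n))=\tilde O(n^{3/2}/\gamma)$ queries. To bound $|U'|$, we first show that
$$|U|\le\frac{8J\kappa n}{\gamma^2w_p}.$$
If $s$ exists, this follows from $|U|\le2n/s$ and $4sJ>\gamma^2w_p/\kappa$. Otherwise $2J>\gamma^2w_p/\kappa$, and the right side exceeds $n$.

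Let $\delta=(w_p+C)\ln n/\sqrt n$. A fixed set that misses more than $\delta|U|$ targets of $U$ covers the sample in step 4 with probability at most $n^{-w_p-C}$. There are at most $n^{w_p}$ possibilities for $N_1$, since $|N_1|\le w_p$. So, with high probability,
$$|U'|\le\delta|U|=O(\sqrt n\log^3n/\gamma^2).$$
Reading $U'$ takes at most $n|U'|$ queries. ∎

As before, we treat all the $\lambda_p$ as drawn in advance. Define $\Lambda=n+\sum_p\lambda_p$.

**Lemma 4.4.** $(1/2-\gamma)\,\mathsf{OPT}^*\le\Lambda\le\mathsf{OPT}^*$.

*Proof.* The upper bound follows from (2) and $\lambda_p\le\mathrm{res}_p$. For the lower bound, apply Claim 3.1 to $X$ and Lemma 4.3 to the other points in (2):
$$\mathsf{OPT}^*\le n+\big(n+81\gamma^2n\big)+2\sum_p\lambda_p+\gamma^2\mathsf{OPT}^*\le2\Lambda+82\gamma^2\mathsf{OPT}^*.$$
The last step uses $n\le\mathsf{OPT}^*$. The lemma follows because $41\gamma^2\le\gamma$. ∎

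### 4.4 Full Algorithm

It remains to estimate $\Lambda$. We can afford only a few calls to Refine, so we choose them with probability proportional to the coarse values.

> **Algorithm 3: EstimateSparsity$(P,d,\varepsilon)$**
>
> 1. Compute the sets $R_s$ and the value $\hat\mu$ of Lemma 4.2. Set $T=\lceil C\kappa W\log n/(\gamma^2\hat\mu)\rceil$.
> 2. For $i=1,\dots,T$, draw a uniform point $p$ and compute $w_p$. With probability $w_p/W$, compute $\lambda_p$ and set $Z_i=W\lambda_p/w_p$. Otherwise set $Z_i=0$.
> 3. Set $\hat\Lambda=n+\frac nT\sum_iZ_i$, and return $\hat\Lambda/(1/2-2\gamma)$.

*Proof of Theorem 2.*

**Correctness and Approximation Factor.** The $Z_i$ are independent, and they lie in $[0,W]$ because $\lambda_p\le w_p$. Each has mean $\frac1n\sum_p\lambda_p\le\mathsf{OPT}^*/n$.

Apply (1) with $M=T\cdot\mathsf{OPT}^*/n$ and $\delta=\gamma$. By (3) and Lemma 4.2, $\mathsf{OPT}^*/n\ge\hat\mu/(2\kappa)$, so $\gamma^2M/W\ge(C/2)\log n$. Hence $|\hat\Lambda-\Lambda|\le\gamma\,\mathsf{OPT}^*$ with high probability. By Lemma 4.4, the output is then at least $\mathsf{OPT}^*$ and at most
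$$\frac{1+\gamma}{1/2-2\gamma}\,\mathsf{OPT}^*\le(2+\varepsilon)\,\mathsf{OPT}^*.$$

**Number of Queries.** Step 1 makes $\tilde O(n^{3/2}/\gamma)$ queries. In step 2, consider the sum of $w_p/W$ over all draws, and the number of draws on which $\lambda_p$ is computed. Both have expectation $T\mu/W=O(\log^2n/\gamma^2)$. By (1), both are $O(\log^2n/\gamma^2)$ with high probability. So the calls to CoarseCover make $\tilde O(n^{3/2}/\gamma^3)$ queries, and the calls to Refine make $\tilde O(n^{3/2}/\gamma^4)$. ∎

## 5 Hardness

### 5.1 Preliminaries

Each lower bound uses a *sparse* and a *dense* distribution on inputs. An estimator would distinguish them with advantage $1/3-o(1)$, and would still do so for some fixing of its random bits. It is therefore enough to consider deterministic algorithms.

We give each unordered pair of distinct points a *level* $L(u,v)\in\{1,\dots,6\}$ and a *tie-breaker* $\theta(u,v)\in[0,1)$. The tie-breakers are distinct and known to the algorithm. Set
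$$d(u,v)^2=1+\frac{L(u,v)+\theta(u,v)}{7n}.$$
Pairs are thus ordered first by level and then by tie-breaker, and all distances are distinct.

**Claim 5.1.** *These distances are realized by points in $\mathbb R^n$.*

*Proof.* The symmetric matrix with diagonal entries $1/2$ and off-diagonal entries $(1-d(u,v)^2)/2$ is diagonally dominant. It is therefore the Gram matrix of vectors $x_u\in\mathbb R^n$, and $\|x_u-x_v\|^2=d(u,v)^2$. ∎

Both constructions have a *center* $o$ and a class of *element points*. The center is at level 5 from element points and at level 1 from all other points. Certain *close* pairs, each consisting of an element point and a non-element point other than $o$, have levels 2, 3, or 4. All remaining pairs have level 6.

**Observation 5.2.** *Join $o$ to every other point in both directions, using fewer than $2n$ edges. Definition 1 can then fail for $(p,t)$ only if $t$ is an element point and $p$ is close to $t$.*

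*Proof.* If $p$ or $t$ is the center, there is a direct edge. Otherwise, if $t$ is not an element point, $o$ is its nearest neighbor. If $t$ is an element point and $p$ is not close to it, then $L(o,t)=5<6=L(p,t)$. ∎

### 5.2 Hardness for Factors Below Two

Fix an integer $c$ with $4c/(2c+25)>2-\varepsilon$, and let $m=\lfloor n/(4c)\rfloor$. Besides the center there are $c$ groups. Each has $m$ element points and $m$ pairs of *set points*, with the pairs numbered $1,\dots,m$. The remaining $I\ge n/5$ points are *sources*. Every source is at level 4 from every element point.

For each pair $j$ and each element point $t$ in its group, make two independent choices:

- A fair coin selects one point of the pair as an *owner* of $t$.
- With probability $\eta=C\ln n/m$, the entry $(j,t)$ is a *hole*. Here $C$ depends on $c$.

The owner is at level 3 from $t$ unless $(j,t)$ is a hole. There are no other close pairs.

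Tie-breakers are independent. Between a set point of pair $j$ and an element point, the tie-breaker is uniform in $[(j-1)/m,\,j/m)$. All others are uniform in $[0,1)$. They are distinct almost surely.

This defines the dense distribution. To obtain the sparse distribution, independently choose one uniform *special* pair in each group, and declare that none of its entries is a hole.

**Lemma 5.3.** *In the sparse distribution, $\mathsf{OPT}^*\le(2c+25)I$ with probability $1-o(1)$.*

*Proof.* With probability at least $1-cm\eta^2=1-o(1)$, no element point is a hole for both pairs 1 and 2 of its group. Assume this, and add the following edges to those of Observation 5.2.

- In each group, join the four points of pairs 1 and 2 to all $m$ element points. This takes at most $n$ edges in total.
- Join every other set point to the four points of pairs 1 and 2 of its group. For each element point of the group, one of the four is at level 3 with a smaller tie-breaker. This takes at most $2n$ edges.
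- Join each source to the $2c$ points of the special pairs. Every element point is at level 3 from one of them.

The resulting graph is navigable and has at most $2cI+5n\le(2c+25)I$ edges. ∎

**Lemma 5.4.** *In the dense distribution, $\mathsf{OPT}^*\ge4cI$ with probability $1-o(1)$.*

*Proof.* Fix a source $p$ and a set $N$ of fewer than $4c$ other points. Some group has at most one complete pair in $N$. An element point $t\notin N$ of that group is not covered by $N$ if three independent events occur:

1. The complete pair, if there is one, has a hole at $t$.
2. No other set point of the group in $N$ is an owner of $t$.
3. The source $p$ is closer to $t$ than every source in $N$.

Their probabilities are at least $\eta$, $2^{-4c}$, and $1/(4c)$. The second bound holds because those set points belong to distinct pairs. The events are also independent across $t$. So, for large enough $C$, the set $N$ is a navigable neighborhood of $p$ with probability at most
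$$\exp\left(-(m-4c)\,\eta\,2^{-4c}/(4c)\right)\le n^{-4c-1}.$$
There are at most $n^{4c}$ choices of $(p,N)$. Hence, with probability at least $1-1/n$, every source needs at least $4c$ edges. ∎

*Proof of Theorem 3.* By Lemmas 5.3 and 5.4 and the choice of $c$, a $(2-\varepsilon)$-estimate distinguishes the distributions.

Reveal all owners to the algorithm. Each query then depends on the hole status of at most one entry. On a dense input, an algorithm making $Q$ queries encounters at most $\eta Q$ distinct holes in expectation.

Now turn this input into a sparse one by choosing the special pairs. The execution changes only if an encountered hole belongs to a special pair. This has probability at most $\eta Q/m=O(Q\log n/n^2)$. Constant advantage therefore requires $Q=\Omega(n^2/\log n)$. ∎

### 5.3 Hardness for Subpolynomial Factors

#### 5.3.1 Embedding a Set Cover Instance

Larger gaps need sources that are of almost no use to each other.

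**Lemma 5.5.** *Let $E$ be a universe with $1\le|E|\le\sqrt n/16$, and let $I\le n/4$ be a positive integer. One can designate at least $n/2$ of $n$ points as set points so that the following holds. Assign a subset of $E$, possibly empty, to each set point. Suppose that the subsets cover $E$, have total size at most $n/2$, and have minimum cover size $k$. Then there are Euclidean distances in general position with*
$$Ik\le\mathsf{OPT}^*\le Ik+3n.$$
*Each distance depends on the assignment only through whether one specified set point holds one specified element.*

*Proof.* Choose a prime $r\in[\sqrt n,2\sqrt n]$ and identify $E$ with a subset of $\mathbb F_r$. Create the center, a *gate* $g_e$ for each $e\in E$, and an element point $(e,z)$ for each $e\in E$ and $z\in\mathbb F_r$. There are at most $n/8$ element points. Create $I$ sources, labeled by distinct affine maps $\phi:\mathbb F_r\to\mathbb F_r$. At least $n/2$ points remain, and these are the set points.

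The element point $(e,z)$ is at level 2 from $g_e$, at level 3 from each set point holding $e$, and at level 4 from each source with $\phi(e)=z$. Tie-breakers are fixed arbitrarily in advance.

For the upper bound, start from Observation 5.2. Join $g_e$ to every $(e,z)$, each set point to the gates of its elements, and each source to the $k$ set points of an optimal cover. The graph is navigable and has at most $2n+n/8+n/2+Ik$ edges.

For the lower bound, fix a source $\phi$ and consider the targets $(e,\phi(e))$. Such a target is covered only by set points holding $e$, by itself, by $g_e$, or by sources agreeing with $\phi$ at $e$. Distinct affine maps agree at most once. So a neighbor that is not a set point covers at most one of these targets, and can be replaced by a set point holding the corresponding element. Hence $\mathsf{OPT}_\phi\ge k$. ∎

#### 5.3.2 The Hard Distributions

Let $a=\lceil\log n\rceil$, and choose a prime $q\in[20\beta a,40\beta a]$. Set
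$$h=\left\lceil\sqrt{\log n/\log q}\right\rceil,\qquad\ell=q\left\lfloor\sqrt n/q^{h+3}\right\rfloor,\qquad\zeta=\ell^{-2/h}/q.$$
We have $h\le q$. Since $\beta\le n^{1/1000}$, we also have $q^{h+3}\le n^{1/20}$, and thus
$$n^{2/5}\le\sqrt n/(2q^{h+2})\le\ell\le\sqrt n/q^{h+2}.$$
A partition of $[\ell]$ into blocks of size $q$ *spreads* a set $Z$ if every block contains at most $h$ points of $Z$.

**Lemma 5.6.** *There is a list of $\ell$ such partitions in which every $Z\subseteq[\ell]$ with $|Z|\le\zeta\ell$ is spread by at least $99\%$ of the partitions.*

*Proof.* Choose the partitions independently and uniformly, and fix $Z$. A given block contains at least $h$ points of $Z$ with probability at most $(q\zeta)^h=\ell^{-2}$. So a partition fails to spread $Z$ with probability at most $1/\ell$. At least $\ell/100$ partitions fail with probability at most $2^\ell\ell^{-\ell/100}$. This is less than $2^{-\ell}$ for large $n$, so a union bound over $Z$ completes the proof. ∎

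Fix such a list, and identify each of its blocks with $\mathbb F_q$. Also fix a partition of $[\ell]$ into *bundles* of size $q$. The universe is $E=[\ell]\times\mathbb F_q$, and the number of sources is $I=\lfloor qn/(2\ell)\rfloor$. Given a function $f:[\ell]\to\mathbb F_q$, define two kinds of sets.

- **Polynomial sets.** For each block $B$ of each listed partition, and each polynomial $g$ of degree less than $h$, take $\{(x,g(x)):x\in B\}$. These sets do not depend on $f$, and their total size is $\ell^2q^h\le n/4$. Each is assigned to its own fixed set point. This leaves $M\ge n/4$ *spare* set points.
- **Complement sets.** For each bundle $G$, take $\{(x,y):x\in G,\ y\ne f(x)\}$. Each is assigned to an independent uniform spare point. A spare point holds the union of the sets it receives.

The polynomial sets cover $E$, and the complement sets have total size at most $|E|\le\sqrt n/16$. Since $I\le n/4$, Lemma 5.5 applies.

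In the dense distribution, $f$ is uniformly random. In the sparse distribution, we choose a uniform partition from the list. On each of its blocks, $f$ is an independent uniform polynomial of degree less than $h$.

**Lemma 5.7.** *Sparse inputs have $\mathsf{OPT}^*\le4n$. Dense inputs have $\mathsf{OPT}^*\ge5\beta n$ with probability $1-o(1)$.*

*Proof.* In a sparse input, $\ell/q$ polynomial sets cover the graph of $f$, and the $\ell/q$ complement sets cover the rest. Thus $k\le2\ell/q$ and $\mathsf{OPT}^*\le Ik+3n\le4n$.

In a dense input, a fixed polynomial set contains at least $a$ points of the graph of $f$ with probability at most $\binom qa q^{-a}\le1/a!=o(1/n)$. So, with probability $1-o(1)$, none does. Spare points hold no point of the graph. Hence $k\ge\ell/a$. Since $I\ge qn/(4\ell)$, we get $\mathsf{OPT}^*\ge qn/(4a)\ge5\beta n$. ∎

*Proof of Theorem 4.* We give the algorithm a stronger oracle. A *probe* $(G,v)$ asks whether the complement set of bundle $G$ was assigned to the spare point $v$. If so, the probe *succeeds* and also reveals $f$ on $G$. Each distance query can be answered with at most one probe. We may assume that probes are not repeated, and that a bundle is not probed after a success.

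Suppose the algorithm makes at most $Q=\zeta\ell M/(400q)$ probes. Let $Z$ be the set on which $f$ is revealed. Until a bundle's set is found, its location is uniform among the spare points not yet tried for it. So each of the first $M/2$ probes for a bundle succeeds with conditional probability at most $2/M$. At most $2Q/M$ bundles receive more probes than that. Therefore
$$\mathbb E|Z|\le q\cdot4Q/M=\zeta\ell/100.$$
In particular, under the dense distribution, $|Z|\le\zeta\ell$ with probability at least $0.99$.

Fix a transcript with $|Z|\le\zeta\ell$. The locations are independent of $f$, so the probability of this transcript is a product of two factors. The first is the probability that the locations agree with its probes, which is the same in both distributions. The second is the probability that $f$ takes the recorded values on $Z$.

In the dense distribution the second factor is $q^{-|Z|}$. In the sparse distribution it is also $q^{-|Z|}$, conditioned on any partition that spreads $Z$. This is because a uniform polynomial of degree less than $h$ takes independent uniform values at any $h$ points. By Lemma 5.6, the transcript is at least $0.99$ times as likely in the sparse distribution as in the dense one.

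The two transcript distributions are thus within total variation distance $0.02$. By Lemma 5.7, the task in the theorem needs more than $Q$ queries. Finally,
$$Q=\frac{\ell^{1-2/h}M}{400q^2}=\Omega\left(\frac{n^{3/2}}{q^{h+4}\,n^{1/h}}\right)=n^{3/2}\big/\,2^{O(\sqrt{\log n\log q})},$$
and $q=O(\beta\log n)$. ∎

### 5.4 Concluding Remarks

**Polynomial time.** Apply Lemma 5.5 to an arbitrary set cover instance, with $n$ polynomial in its size and $I=\lfloor n/4\rfloor$. Then $\mathsf{OPT}^*=\Theta(nk)$. Estimating $k$ within $(1-\varepsilon)\ln|E|$ is NP-hard on instances of size polynomial in $|E|$ [8]. So no randomized polynomial-time algorithm improves the factor in Theorem 1 to $o(\log n)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Maximum degree.** One graph minimizes average and maximum degree simultaneously [4], but the two values differ in their cost of estimation. Give all pairs level 6, with tie-breakers proportional to the distances between generic points on a line. The bidirected path is navigable, so the optimal maximum out-degree is at most $2$.

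For $1\le\beta\le n/4$, choose a random point and put $\lfloor2\beta\rfloor+1$ random others at level 1 from it. Its forced edges now number more than $2\beta$, while each distance changes with probability $O(\beta/n^2)$. Estimating the optimal maximum degree within a factor of $\beta$ therefore needs $\Omega(n^2/\beta)$ queries.

**Open problems.** We have not closed the $n^{o(1)}$ gap between Theorems 2 and 4, or determined the query complexity for polynomially large factors. Our lower bounds use high-dimensional point sets and distance queries. Faster estimation may be possible when low-dimensional coordinates are given.

## References

[1] P. Avi and C. Musco. Almost navigable graphs. arXiv:2607.14564, 2026.

[2] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. SODA 2016.

[3] H. Chen and T. Zhang. Nearly optimal sparse navigable graphs in general metrics. arXiv:2610.40146, 2026.

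[4] A. Conway, L. Dhulipala, M. Farach-Colton, R. Johnson, B. Landrum, C. Musco, Y. Shechter, T. Suel, and R. Wen. Efficiently constructing sparse navigable graphs. arXiv:2507.13296, 2025.

[5] A. Czumaj and C. Sohler. Estimating the weight of metric minimum spanning trees in sublinear time. *SIAM J. Comput.*, 2009.

[6] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 2000.

[7] E. Demaine, P. Indyk, S. Mahabadi, and A. Vakilian. On streaming and communication complexity of the set cover problem. DISC 2014.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. STOC 2014.

[9] H. Diwan, J. Gou, C. Musco, C. Musco, and T. Suel. Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits. arXiv:2405.18680, 2024.

[10] P. Indyk, S. Mahabadi, R. Rubinfeld, A. Vakilian, and A. Yodpinyanee. Set cover in sub-linear time. SODA 2018.

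[11] S. Khanna, A. Padaki, and E. Waingarten. Sparse navigable graphs for nearest neighbor search: Algorithms and hardness. SODA 2026. arXiv:2507.14060.

[12] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

[13] S. Mahabadi, M. Roghani, J. Tarnawski, and A. Vakilian. Tight bounds for sublinear metric Steiner tree. arXiv:2611.11986, 2026.

[14] Y. Malkov and D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. *IEEE TPAMI*, 2020.

[15] S. J. Subramanya, Devvrit, R. Kadekodi, R. Krishnaswamy, and H. V. Simhadri. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. NeurIPS 2019.

[16] M. Thorup and U. Zwick. Compact routing schemes. SPAA 2001.

[17] T. Waizer and Y. Danieli. The price of almost navigability. arXiv:2609.02498, 2026.
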